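# The Chvátal Rank of the Terminal Backup Relaxation

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the **Generalized Terminal Backup Problem** of Bernáth, Kobayashi and Matsuoka, edges are added to a graph $G_0$ until every terminal $t\in T$ has $r(t)$ edge-disjoint paths to the other terminals. The cut relaxation of this problem is half-integral. It is integral if $|T|=2$, and one round of Chvátal–Gomory cuts gives its integer hull if every node is a terminal. We show that the rank becomes superlinear one step beyond either case. Let $m$ be the total number of nodes, edges of $G_0$ and pairs that may be added.

With **three terminals** the Chvátal rank can be $\Omega(m^2)$. This example uses either a nonempty $G_0$ or unit capacities. With unit capacities the bound is tight, as no polytope in the unit cube has rank of larger order.

With **a single non-terminal node, of degree three**, the rank can be $\Omega(m^{5/3})$. Here $G_0$ is empty, $r\equiv1$ and there are no capacities, so the example belongs to a case solvable in strongly polynomial time.

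In both examples, every description of the integer hull by integral inequalities in the edge variables needs coefficients of size $2^{\Omega(m)}$.

## 1 Introduction

Polynomial algorithms in network design often come with a linear description of the feasible solutions. Cut inequalities suffice for flows, and for matchings and edge covers one adds the odd-set inequalities. In this paper we ask whether anything similar holds for the following common generalization of these problems.

**Problem 1** (Generalized Terminal Backup Problem, **Problem GTBP** [3]). *We are given a graph $G_0=(V,E_0)$, terminals $T\subseteq V$ with requirements $r:T\to\mathbb Z_+$, and a set $E$ of pairs of nodes, called supply edges. Each $e\in E$ has a nonnegative cost and a capacity $cap(e)\in\{1,2,\dots,\infty\}$. Find a cheapest multigraph $G$ with at most $cap(e)$ copies of each $e\in E$, and no other edges, such that $\lambda_{G_0+G}(t,T-t)\ge r(t)$ for all $t\in T$.*

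The **size** of an instance is $|V|+|E_0|+|E|$. Anshelevich and Karagiozova [1] solved the **Terminal Backup Problem**, in which $G_0$ is empty and $r\equiv1$. Bernáth, Kobayashi and Matsuoka [3] gave a strongly polynomial algorithm for arbitrary $r$ when $G_0$ is empty and $cap\equiv\infty$. It works through a generalization of $b$-edge covers, the Simplex $b$-Edge-Cover Problem.

By Menger's theorem, the feasible solutions are the integer points of the **cut relaxation**

$$Q=\{x\in\mathbb R^E:\ 0\le x\le cap,\ \ x(\delta(X))+d_{G_0}(X)\ge r(t)\text{ whenever }X\cap T=\{t\}\}.$$

Fukunaga [9] proved that $Q$ is half-integral and has integrality gap at most $4/3$. Hirai [10] gave a combinatorial algorithm for optimizing over it, which Hirai and Ikeda [11] extended to node capacities. If $|T|=2$, then $Q$ is integral by the integrality of minimum cost flows. If $T=V$, we have a capacitated $b$-edge cover problem, and $Q$ has Chvátal rank at most one (see [16, Chapters 34 and 36]).

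One might therefore hope to complete the algorithm of [3] by a description of the integer hull with inequalities of odd-set type. We rule this out by two examples.

1. **Three terminals** (Theorem 9). There are instances of size at most $m$ with $|T|=3$ whose relaxation has rank $\Omega(m^2)$, whatever the capacities are. With unit capacities, $G_0$ can be taken empty.

2. **One non-terminal** (Theorem 12). There are instances of the Terminal Backup Problem of size at most $m$ with $|V-T|=1$ whose relaxation has rank $\Omega(m^{5/3})$. This relaxation is a set covering system with only $2|T|$ covering constraints. The same bound holds for the Simplex $b$-Edge-Cover Problem with $b\equiv1$ and a single hyperedge of size three.

In both examples the integer hull needs exponentially large coefficients. The rank bounds should be compared with the following result.

**Theorem 2** (Rothvoß and Sanità [14], Del Pia [6]). *Some polytopes in $[0,1]^n$ have Chvátal rank $\Omega(n^2)$, and every polytope in $[0,1]^n$ has Chvátal rank $O(n^2)$.*

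The upper bound of Del Pia improves the $O(n^2\log n)$ bound of Eisenbrand and Schulz [7]. It shows that our first example is optimal up to a constant factor for unit capacities.

The closest earlier work is the lower bound of [14], and we use its method of following a point along a line segment through the successive closures. The polytope of [14] is designed for the purpose: it is the convex hull of one fractional point and a knapsack polytope with exponentially large weights. Our relaxation is prescribed and has a $0/1$ constraint matrix, so the large numbers must come from the graph itself.

The classical rank bounds of Chvátal, Cook and Hartmann [5] for set covering and other combinatorial relaxations do not exceed the dimension. Benchetrit, Fiorini, Huynh and Weltge [2] derive rank bounds from large facet coefficients, but coefficients of size $2^{\Omega(m)}$ give only $\Omega(m/\log m)$ in that way. We know of no earlier lower bound on the rank of $Q$.

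The construction also draws on some older ideas. Itai [13] encoded linear equations in multicommodity flows. Our arc lengths come from the tropical distance used in the theory of directed tight spans [12], and we transfer distances by the classical parallelogram construction. The three-level arrangement of our gadgets follows the extremal example for the Erdős–Szekeres theorem on monotone subsequences [8].

Section 2 contains the definitions and a criterion for large rank. In Section 3 we construct the digraph underlying both examples. Section 4 derives the bound for three terminals (subsection 4.1) and for one non-terminal (subsection 4.2). Section 5 discusses the limits of the results.

## 2 Preliminaries

### 2.1 Graphs and Chvátal closures

For $X\subseteq V$, let $\delta(X)$ be the set of supply edges with exactly one end in $X$, and let $d_{G_0}(X)$ be the number of such edges of $G_0$. We denote by $\lambda_G(t,T-t)$ the maximum number of edge-disjoint paths from $t$ to $T-t$ in $G$. We write $x(F)=\sum_{e\in F}x(e)$, identify edge sets with their incidence vectors, and let $\chi_e$ be the unit vector of $e$.

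Let $Q$ be a rational polyhedron. Its **integer hull** $Q_I$ is the convex hull of its integer points. Its **Chvátal closure** $Q'$ consists of the points $x$ satisfying
$$c\cdot x\ge\big\lceil\min\{c\cdot y:y\in Q\}\big\rceil$$
for every integer vector $c$ for which the minimum is finite. Put $Q^{(0)}=Q$ and $Q^{(i+1)}=(Q^{(i)})'$. These are rational polyhedra containing $Q_I$, and $Q^{(i)}=Q_I$ for some $i$ [4, 15]. The least such $i$ is the **Chvátal rank** $\mathrm{rk}(Q)$.

Let $\mathrm{coef}(Q)$ be the least number $\Delta$ such that $Q_I$ is described by finitely many inequalities $c\cdot x\ge\beta$ with $c$ integral and $\|c\|_\infty\le\Delta$.

### 2.2 A criterion for large rank

Fix a point $x^*\in Q_I$ and an integer vector $z$, and write $x(\varepsilon)=x^*+\varepsilon z$. The **regret** of a vector $c$ is
$$\mathrm{reg}(c)=c\cdot x^*-\inf\{c\cdot y:y\in Q_I\}\in[0,\infty].$$

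Let $N\ge100$ and $\mu\ge1$ be integers, and let $K\ge1$. We call $(x^*,z)$ an **$(N,\mu,K)$-witness** for $Q$ if $\mu x^*$ is integral and the following hold.

- **(W1)** $x(1/\mu)\in Q$.
- **(W2)** $x(\varepsilon)\notin Q_I$ for every $\varepsilon>0$.
- **(W3)** $\mathrm{reg}(c)\ge K$ for every integer vector $c$ with $N\le-c\cdot z\le2^{N/4}$.

The next lemma adapts [14, Lemma 3].

**Lemma 3.** *Suppose that $Q$ has an $(N,\mu,K)$-witness $(x^*,z)$, and let*
$$I=K\ln\frac{2^{N/4}}{2\mu NK}.$$
*For every integer $0\le i\le I$, the closure $Q^{(i)}$ contains a point $x(\varepsilon)$ with $\varepsilon>0$. In particular, $\mathrm{rk}(Q)>I$. Moreover, $\mathrm{coef}(Q)>2^{N/4}/\|z\|_1$.*

*Proof.* Put $M=2^{N/4}$, so that $M\ge2N$. We first observe that
$$\text{if $c$ is integral, }\ \mathrm{reg}(c)=0\ \text{ and }\ -c\cdot z>0,\ \text{ then }\ -c\cdot z>M.\tag{1}$$
Otherwise some positive integer multiple of $c$ would violate (W3).

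By (W2), any finite description of $Q_I$ contains an inequality $c\cdot x\ge\beta$ that is tight at $x^*$ and has $c\cdot z<0$. Its regret is zero, so (1) gives the bound on $\mathrm{coef}(Q)$.

Let $\varepsilon_0=1/(\mu N)$. Suppose that $x(\varepsilon)\in Q^{(i)}$ with $2K/M\le\varepsilon\le\varepsilon_0$, and put $\varepsilon'=\varepsilon K/(K+1)$. We show that $x(\varepsilon')\in Q^{(i+1)}$.

If not, then $x(\varepsilon')$ violates a defining inequality $c\cdot x\ge\beta$ of the closure of $Q^{(i)}$. Let $\theta=-c\cdot z$ and $s=c\cdot x^*-\beta$. The inequality is valid for $Q_I$, so $s\ge\mathrm{reg}(c)\ge0$. From $c\cdot x(\varepsilon)>\beta-1$ and $c\cdot x(\varepsilon')<\beta$ we get
$$\varepsilon\theta-1<s<\varepsilon'\theta .$$
Hence $\theta>0$ and $(\varepsilon-\varepsilon')\theta<1$. This gives
$$\theta<(K+1)/\varepsilon\le M\qquad\text{and}\qquad \mathrm{reg}(c)\le s<\varepsilon'\theta<K.$$
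By (W3) we must have $\theta<N$, and therefore $s<\varepsilon_0N=1/\mu$. As $\mu s$ is an integer, $s=0$. This contradicts (1).

By (W1) and convexity, $x(\varepsilon_0)\in Q$. The numbers $\varepsilon_i=\varepsilon_0(1+1/K)^{-i}$ satisfy $\varepsilon_i\ge\varepsilon_0e^{-i/K}\ge2K/M$ for $0\le i\le I$. Induction gives $x(\varepsilon_i)\in Q^{(i)}$ for these $i$. $\square$

**Claim 4.** *Suppose that $Q$ is obtained from a rational polyhedron $\tilde Q$ by fixing some variables at integer lower or upper bounds valid for $\tilde Q$. Then every witness for $Q$ extends to a witness for $\tilde Q$ with the same parameters and the same $\|z\|_1$.*

*Proof.* Extend $x^*$ by the fixed values and $z$ by zeros. Condition (W1) is unchanged. Fixing the same variables in $\tilde Q_I$ gives $Q_I$, which yields (W2). The regret of a vector in $\tilde Q$ is at least the regret of its restriction in $Q$, which yields (W3). $\square$

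In [3] every pair of nodes is a supply edge. By Claim 4, our lower bounds also hold in that setting, with $m$ read as a bound on the number of nodes.

## 3 A digraph with three kinds of routes

Consider a digraph with four distinct special nodes $s_1,s_2,s_3,s_4$ and a nonnegative length function $\mathrm{len}$ on the arcs. A directed path is

- a **1-route** if it goes from $s_1$ to $s_2$,
- a **2-route** if it goes from $s_2$ to $s_1$,
- a **3-route** if it goes from $s_3$ to $s_4$.

Let $L_i$ be the minimum length of an $i$-route. The word **shortest** always refers to $\mathrm{len}$.

For another function $c$ on the arcs, let $c_i^*$ be the minimum of $c(P)$ over all shortest $i$-routes $P$. Given a list $\mathcal P_i$ of shortest $i$-routes, define the **excess**
$$\mathrm{ex}_i(c)=\sum_{P\in\mathcal P_i}\big(c(P)-c_i^*\big).$$
The excesses vanish for $c=\mathrm{len}$. The following lemma says that, over an exponentially long range of scales, no integer function comes close to this.

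**Lemma 5.** *Let $k_1,k_2,k_3$ be positive integers with $N=k_1k_2k_3\ge100$. There are a digraph $D=(W,A)$ with $O(N)$ nodes and arcs and without loops or parallel arcs, special nodes and lengths as above, a directed triangle $C$, and lists $\mathcal P_i$ of exactly $2000k_i$ shortest $i$-routes (repetitions allowed), such that:*

1. *$L_3=0$, $\mathrm{len}(C)=1$, and every arc of $C$ lies on a listed route;*
2. *every $c:A\to\mathbb Z$ with $N\le c(C)\le2^{N/4}$ satisfies*
$$\mathrm{ex}_1(c)+\mathrm{ex}_2(c)+\mathrm{ex}_3(c)\ge N/1500.$$

We first find a recurrence with no good integer solutions of moderate size. We then draw it in the plane, and finally cover the drawing by few routes.

### 3.1 The recurrence

Let $\omega\in\{0,1\}^{N-1}$. Given integers $w_1,\dots,w_N$ and $y_1,\dots,y_N$, define for $j<N$
$$\bar y_j=\begin{cases}y_{j+1}&\text{if }\omega_j=0,\\ w_{j+1}-y_{j+1}&\text{if }\omega_j=1,\end{cases}$$
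and let
$$\mathrm{err}_\omega(w,y)=|w_1-2y_1|+\sum_{j<N}|w_{j+1}-w_j|+\sum_{j<N}|3\bar y_j-y_j|.$$

**Lemma 6.** *For every $N\ge100$ there is a word $\omega$ such that $\mathrm{err}_\omega(w,y)>N/100$ for all integer vectors $w,y$ with $N/2\le w_1\le2^{N/4}$.*

*Proof.* Put $\eta=N/100$. Call $\omega$ bad if some such $w,y$ have error at most $\eta$, and fix one such pair for each bad word. Then $w_1\ge50\eta$, and $|w_j-w_1|\le\eta$ for all $j$.

We show by induction that $-3\eta\le y_j\le w_1+3\eta$. For $j=1$ this follows from $|w_1-2y_1|\le\eta$. If it holds for $j<N$, then $-4\eta/3\le\bar y_j\le(w_1+4\eta)/3$, and so
$$-\tfrac43\eta\le y_{j+1}\le\tfrac13w_1+\tfrac43\eta<\tfrac12w_1\qquad\text{if }\omega_j=0,$$
$$\tfrac12w_1<\tfrac23w_1-\tfrac73\eta\le y_{j+1}\le w_1+\tfrac73\eta\qquad\text{if }\omega_j=1.$$
This completes the induction. It also shows that $y_{j+1}$ and $w_1$ determine $\omega_j$.

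Let $e\in\mathbb Z^{2N-2}$ list the numbers $w_{j+1}-w_j$ and $3\bar y_j-y_j$. The triple $(w_1,y_N,e)$ determines the bad word. Indeed, it determines all the $w_j$, and from $y_{j+1}$ we recover $\omega_j$, $\bar y_j$ and $y_j$ in turn.

There are at most $2^{N/4}$ choices of $w_1$, and then at most $w_1+6\eta+1\le2\cdot2^{N/4}$ choices of $y_N$. Since $\sum_{n\in\mathbb Z}32^{-|n|}=33/31$, the number of vectors $e$ with $\|e\|_1\le\eta$ is at most
$$32^{\eta}(33/31)^{2N}<2^{N/4}.$$
Thus there are at most $2^{3N/4+1}<2^{N-1}$ bad words. $\square$

We fix such a word $\omega$ for the rest of the section.

### 3.2 Drawing the recurrence

Each node $v$ gets a **position** $\mathrm{pos}(v)\in\mathbb R^2$. Different nodes may have the same position. Distances between positions are measured in the maximum norm.

Define three linear forms by
$$\ell_1(\sigma,\tau)=\sigma,\qquad\ell_2(\sigma,\tau)=\tau,\qquad\ell_3(\sigma,\tau)=0.$$
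For an ordered pair $uv$ of nodes at different positions, let
$$\mathrm{len}(uv)=\max_i\ \ell_i\big(\mathrm{pos}(v)-\mathrm{pos}(u)\big)\ge0 .$$
The pair is **$i$-monotone** if $\ell_i$ attains this maximum. Along an $i$-monotone pair the form $3\ell_i-\ell_1-\ell_2-\ell_3$ strictly increases. Hence the $i$-monotone pairs contain no directed cycle.

The drawing uses three kinds of arcs, which we call **links**.

| Kind | Direction | $i$-monotone for |
|---|---|---|
| diagonal | $(1,1)$ | $i=1,2$ |
| vertical | $(0,-1)$ | $i=1,3$ |
| horizontal | $(-1,0)$ | $i=2,3$ |

To **link** two nodes at different positions on a diagonal, vertical or horizontal line means to add the arc between them, directed as in the table.

**Origins.** List the triples $(j_1,j_2,j_3)$ of integers with $0\le j_l<k_l$ in lexicographic order. The entries of the $j$-th triple are the **digits** of $j\in\{1,\dots,N\}$. Put
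$$a_1=(1,2),\quad a_2=(2,1),\quad a_3=(1,-1),$$
$$\Lambda_3=10,\quad\Lambda_2=100N\Lambda_3,\quad\Lambda_1=100N\Lambda_2,\qquad o_j=\sum_{l=1}^3j_l\Lambda_la_l .$$
If $j$ and $j'$ first differ in digit $l$, then
$$\big\|o_{j'}-o_j-(j'_l-j_l)\Lambda_la_l\big\|_\infty\le2N\sum_{l'>l}\Lambda_{l'}\le\Lambda_l/25.\tag{2}$$

The **level** of $j<N$ is the index $\nu$ of the first digit in which $j$ and $j+1$ differ. This digit increases by one, and all later digits of $j$ have their maximum values.

**Rows.** Let $\xi_1=1/2$. Let $\xi_{j+1}=\xi_j/3$ if $\omega_j=0$, and $\xi_{j+1}=1-\xi_j/3$ otherwise. All these numbers lie in $(0,1)$. **Row $j$** consists of five nodes $v_j^0,\dots,v_j^4$ at the positions $o_j+(\sigma,0)$ with
$$\sigma=0,\quad\xi_j/3,\quad2\xi_j/3,\quad\xi_j,\quad1.$$
We link consecutive nodes of each row.

**Copies.** Let $(u,v)$ and $(u',v')$ be two pairs of distinct nodes, each pair lying in a row. Suppose that the second pair is the translate of the first by a **shift** $(\sigma,\tau)$ with $\sigma\ne0$ and $\sigma\ne\tau$.

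The **copy** $(u,v)\to(u',v')$ has two new nodes $u''$ and $v''$, at positions $\mathrm{pos}(u)+(\sigma,\sigma)$ and $\mathrm{pos}(v)+(\sigma,\sigma)$. It has five links:

- diagonal links between $u,u''$ and between $v,v''$;
- a horizontal link between $u'',v''$;
- vertical links between $u'',u'$ and between $v'',v'$.

We add the copy $(v_1^0,v_1^3)\to(v_1^3,v_1^4)$. For each $j<N$ we add the four copies
$$(v_j^0,v_j^1)\to(v_j^1,v_j^2),\qquad(v_j^0,v_j^1)\to(v_j^2,v_j^3),\qquad(v_j^0,v_j^4)\to(v_{j+1}^0,v_{j+1}^4),$$
$$(v_j^0,v_j^1)\to\begin{cases}(v_{j+1}^0,v_{j+1}^3)&\text{if }\omega_j=0,\\ (v_{j+1}^3,v_{j+1}^4)&\text{if }\omega_j=1.\end{cases}$$

The pairs are translates of each other by the definition of the $\xi_j$. Within a row, the shift is $(\sigma,0)$ with $0<\sigma<1$. If $j$ has level $\nu$, then by (2) a shift from row $j$ to row $j+1$ lies within distance $\Lambda_\nu/25+1\le\Lambda_\nu/7$ of $\Lambda_\nu a_\nu$. So all shifts satisfy $\sigma\ne0$ and $\sigma\ne\tau$.

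**The triangle.** Add a node $v^*$ at $o_1+(1,1)$ and the links $v_1^0v^*$, $v^*v_1^4$ and $v_1^4v_1^0$. They form the directed triangle $C$, and their lengths are $1,0,0$.

We have created $O(N)$ nodes and links. Now let $\pi_1,\pi_2,\pi_3$ be integer functions on the nodes. If a link is $i$-monotone and $i'$-monotone with $i\ne i'$, its **defect** is the absolute difference of the values of $\pi_i-\pi_{i'}$ at its two ends.

**Lemma 7.** *Put $f=\pi_1-\pi_3$, and let $w_j=f(v_j^4)-f(v_j^0)$ and $y_j=f(v_j^3)-f(v_j^0)$. Then $\mathrm{err}_\omega(w,y)$ is at most 15 times the total defect of the links.*

*Proof.* Put $g=\pi_2-\pi_3$. The defects of vertical, horizontal and diagonal links measure the changes of $f$, $g$ and $f-g$, respectively.

Define the **discrepancy** of a copy $(u,v)\to(u',v')$ as
$$\big|(f(v')-f(u'))-(f(v)-f(u))\big|.$$
We have
$$f(v')-f(v)=\big[f(v')-f(v'')\big]+\big[(f-g)(v'')-(f-g)(v)\big]+g(v'')-g(v).$$
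Subtract the same identity for $u$. The terms outside the brackets become $(g(v'')-g(u''))-(g(v)-g(u))$. Thus the discrepancy is at most the total defect of the five links of the copy and of the row links between $u$ and $v$. At most five copies start in any row, so the total discrepancy is at most five times the total defect.

The terms $|w_1-2y_1|$ and $|w_{j+1}-w_j|$ are themselves discrepancies. For $j<N$, let $\beta_j=f(v_j^1)-f(v_j^0)$. Then $|y_j-3\beta_j|$ is at most the sum of the discrepancies of the first two copies added for $j$, and $|\bar y_j-\beta_j|$ is the discrepancy of the fourth. Since
$$|3\bar y_j-y_j|\le3|\bar y_j-\beta_j|+|y_j-3\beta_j|,$$
the error is at most three times the total discrepancy. $\square$

### 3.3 Covering the links by few routes

Add the special nodes $s_1,s_2,s_3,s_4$ at the positions $(-\Lambda,\Lambda)$, $(\Lambda,-\Lambda)$, $(\Lambda,\Lambda)$ and $(-\Lambda,-\Lambda)$. Choose $\Lambda$ so large that, for every earlier node $v$,

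- $s_1v$ and $vs_2$ are 1-monotone,
- $s_2v$ and $vs_1$ are 2-monotone,
- $s_3v$ and $vs_4$ are 3-monotone.

**Lemma 8.** *For each $i\in\{1,2,3\}$ we can add $O(N)$ arcs so that the $i$-monotone links are covered by at most $2000k_i$ $i$-routes, each consisting of $i$-monotone arcs.*

*Proof.* Let **block $j$** consist of the links of row $j$ and of the copies starting in row $j$. Block 1 also contains $C$. A block has at most 32 links. If $j$ has level $\nu$, then the ends of these links lie within distance $1+15\Lambda_\nu/7\le3\Lambda_\nu$ of $o_j$.

Put two indices $j,j'<N$ into the same class if they have the same level $\nu$ and
$$j_\nu\equiv j'_\nu\pmod{20},\qquad j_i=j'_i .$$
The index $N$ forms a class by itself. There are at most $60k_i+1$ classes.

Let $j\ne j'$ belong to a class of level $\nu$. Suppose that they first differ in digit $l$, and put $n=j'_l-j_l$. Then $l\ne i$. Also $l\le\nu$, because the digits after $\nu$ are maximal in both indices. By (2), any node $u$ of block $j$ and any node $v$ of block $j'$ satisfy
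$$\big\|\mathrm{pos}(v)-\mathrm{pos}(u)-n\Lambda_la_l\big\|_\infty\le\Lambda_l/25+6\Lambda_\nu<|n|\Lambda_l/2.\tag{3}$$
The last inequality uses $\Lambda_\nu\le\Lambda_l/100$ if $l<\nu$, and $|n|\ge20$ if $l=\nu$.

The values of $\ell_1,\ell_2,\ell_3$ at $a_l$ are three consecutive integers, and $\ell_l(a_l)$ is the middle one. As $i\ne l$, the value $\ell_i(a_l)$ is the largest or the smallest. After exchanging $j$ and $j'$ if necessary, $\ell_i$ therefore exceeds both other forms at $n\Lambda_la_l$ by at least $|n|\Lambda_l$. By (3), every pair $uv$ from block $j$ to block $j'$ is $i$-monotone. The $i$-monotone pairs contain no cycle, so this relation orders the blocks of each class linearly.

Number the $i$-monotone links within each block. For each class and each $s\le32$, take the $s$-th such link from every block of the class that has one, and arrange these links in the above order. Discard empty sequences. In each sequence, add an arc from the head of every link to the tail of the next. Join the two ends to the appropriate special nodes. An arc that already exists is reused.

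We obtain at most $32(60k_i+1)\le2000k_i$ walks. Their arcs are $i$-monotone, so they are paths. The number of added arcs is at most twice the number of links. $\square$

*Proof of Lemma 5.* Let $D$ consist of the links and the arcs added by Lemma 8 for $i=1,2,3$. Let $\mathcal P_i$ be the list of routes found there, padded by repetitions.

By telescoping, the length of an $i$-route is at least the increase of $\ell_i$ between its ends. Equality holds if all its arcs are $i$-monotone. Such routes are therefore shortest, and $L_3=0$. Every link lies on a listed route, so part 1 holds.

For part 2, suppose that $N\le c(C)\le2^{N/4}$ and that the total excess is less than $N/1500$. The union $D_i$ of the routes in $\mathcal P_i$ is acyclic, and every $i$-route in it is shortest. For a node $v$ of $D_i$, let $\pi_i(v)$ be the minimum $c$-cost of a path in $D_i$ from the start of the $i$-routes to $v$. Put $\pi_i=0$ on the other nodes. On the arcs of $D_i$ we have
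$$\rho_i(uv):=c(uv)+\pi_i(u)-\pi_i(v)\ge0 .$$

Every $P\in\mathcal P_i$ satisfies $\rho_i(P)\le c(P)-c_i^*$. Hence the sum of $\rho_i$ over all arcs of $D_i$ is at most $\mathrm{ex}_i(c)$.

A link that is both $i$-monotone and $i'$-monotone belongs to $D_i$ and $D_{i'}$. Its defect is $|\rho_i-\rho_{i'}|\le\rho_i+\rho_{i'}$. So the total defect is less than $N/1500$, and the vectors of Lemma 7 satisfy $\mathrm{err}_\omega(w,y)<N/100$.

On the other hand,
$$c(C)=w_1+\rho_1(v_1^0v^*)+\rho_1(v^*v_1^4)+\rho_3(v_1^4v_1^0).$$
This gives $N/2\le w_1\le2^{N/4}$, contradicting the choice of $\omega$. $\square$

## 4 The lower bounds

In both examples a parity condition forces the relevant integer solutions to contain a whole route, while fractional solutions can avoid this. The point $x^*$ is an average over listed routes, and the direction $z$ removes the triangle $C$.

### 4.1 Three terminals

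**Theorem 9.** *There is a constant $\gamma>0$ with the following property. For every sufficiently large $m$ there is an instance of Problem GTBP of size at most $m$, with three terminals and with $G_0+(V,E)$ a simple graph, such that for every choice of capacities*
$$\mathrm{rk}(Q)\ge\gamma m^2\qquad\text{and}\qquad\mathrm{coef}(Q)\ge2^{\gamma m}.$$

*Proof.* Apply Lemma 5 with $(k_1,k_2,k_3)=(1,1,N)$. Let $A_+$ be the set of arcs of positive length.

**The instance.** The node set consists of $W$, the terminals $t_1,t_2,t_3$, four nodes $p_1,p_2,q_1,q_2$, and two nodes $\alpha',\alpha''$ for each $\alpha\in A$. The edges are as follows.

- For each arc $\alpha=uv$, the graph $G_0$ contains the **base path** $(t_1,\alpha'',v,\alpha',t_2)$.
- For each arc $\alpha=uv$ there is an edge $e_\alpha=u\alpha'$. It is a supply edge if $\alpha\in A_+$, and it belongs to $G_0$ otherwise.
- For $i=1,2$, the edges $t_1s_i$, $t_2p_i$ and $t_3q_i$ belong to $G_0$. The three edges on $\{s_i,p_i,q_i\}$ are supply edges, and we call them **triangle $i$**.

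Let $r(t)=d_{G_0}(t)$. Thus $r(t_1)=r(t_2)=|A|+2$ and $r(t_3)=2$. The instance has size $O(N)$.

**The witness.** For $i\in\{1,2\}$ write $i'=3-i$. For an $i$-route $P$, let
$$y_P=\{p_iq_i,\ s_{i'}p_{i'},\ s_{i'}q_{i'}\}\cup\{e_\alpha:\alpha\in P\cap A_+\}.$$

To see that $y_P$ is feasible, let $P$ have nodes $s_i=u_0,\dots,u_n=s_{i'}$ and arcs $\alpha_1,\dots,\alpha_n$. Take the base paths of the arcs outside $P$, together with the paths
$$(t_2,p_i,q_i,t_3),\quad(t_1,s_{i'},p_{i'},t_2),\quad(t_1,s_i,\alpha_1',t_2),\quad(t_1,\alpha_n'',s_{i'},q_{i'},t_3),$$
$$(t_1,\alpha_l'',u_l,\alpha_{l+1}',t_2)\qquad(1\le l<n).$$
These paths are edge-disjoint, each joins two different terminals, and together they use every edge at a terminal. So $y_P\in Q$.

Put
$$\mu=4000,\qquad x^*=\frac1\mu\sum_{i=1}^2\sum_{P\in\mathcal P_i}y_P,\qquad z=-\sum_{\alpha\in C\cap A_+}\chi_{e_\alpha},\qquad K=\frac N{1500\mu}.$$
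We take $N$ large enough that $K\ge1$, and verify the three conditions.

**Condition (W1).** Let $x^\circ$ be $1/2$ on the six edges of triangles 1 and 2, and zero elsewhere. Consider a set $X$ containing exactly one terminal. If that terminal is $t_1$ or $t_2$, the base paths contribute at least $|A|$ to the cut. Each triangle, together with its three edges to the terminals, contributes at least 1: either one of those three edges is cut, or exactly one node of the triangle lies in $X$. Thus $x^\circ\in Q$.

The point $x^*$ equals $1/2$ on the same six edges. Every arc of $C\cap A_+$ lies on a route of $\mathcal P_1$ or $\mathcal P_2$, since $L_3=0$. Hence $x^\circ\le x(1/\mu)\le1$, and (W1) follows.

**Condition (W2).** Suppose that $x(\varepsilon)$ is a convex combination of integer points of $Q$, and let $y$ be one of them with positive weight. The cuts $\{t_2,p_i\}$ and $\{t_3,q_i\}$ give the inequalities $x(\delta(p_i))\ge1$ and $x(\delta(q_i))\ge1$. They are tight at $x(\varepsilon)$, and hence at $y$.

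So $y$ takes one of two forms on triangle $i$. It is **closed** if it consists of the single edge $p_iq_i$, and **open** if it consists of $s_ip_i$ and $s_iq_i$. Call an arc $\alpha$ **available** if $\alpha\notin A_+$ or $y(e_\alpha)\ge1$.

**Claim 10.** *If triangle $i$ is closed, then triangle $i'$ is open and some $i$-route consists of available arcs.*

*Proof.* Let $U\subseteq W$ be the set of nodes reachable from $s_i$ along available arcs, and let
$$X=\{t_1\}\cup U\cup\{\alpha'':\alpha\in A\}\cup\{\alpha':\text{both ends of }\alpha\text{ lie in }U\}.$$
For each arc $\alpha=uv$, exactly one edge of its base path leaves $X$. This edge is $\alpha''v$ if $v\notin U$, it is $v\alpha'$ if $v\in U$ and $u\notin U$, and it is $\alpha't_2$ if $u,v\in U$. The edge $e_\alpha$ leaves $X$ only if $u\in U$ and $v\notin U$. In that case $\alpha$ is not available, so $e_\alpha$ contributes nothing.

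These edges therefore contribute exactly $|A|$ to the cut. Triangle $i$ and the edge $t_1s_i$ contribute nothing. If $s_{i'}\notin U$, the cut has value $|A|+1<r(t_1)$, which is impossible. So $s_{i'}\in U$, and the two missing units must come from triangle $i'$ being open. $\square$

For each $i$, the points in which triangle $i$ is closed have total weight $x^*(p_iq_i)=1/2$. By Claim 10 these two groups of points are disjoint, and
$$\sum_{\alpha\in A_+}\mathrm{len}(\alpha)\,x(e_\alpha)\ge\frac{L_1+L_2}2$$
holds at $x=x(\varepsilon)$. But the left side equals $(L_1+L_2)/2-\varepsilon$, because the listed routes are shortest and $\mathrm{len}(C)=1$. Hence $\varepsilon\le0$.

**Condition (W3).** Given $c\in\mathbb Z^E$, put $\bar c(\alpha)=c(e_\alpha)$ on $A_+$ and $\bar c=0$ on the other arcs. Then $\bar c(C)=-c\cdot z$. Shortest 3-routes avoid $A_+$, so $\mathrm{ex}_3(\bar c)=0$.

For an $i$-route $P$ with $i\in\{1,2\}$, the difference $c\cdot y_P-\bar c(P)$ depends only on $i$. In the sum defining $x^*$, replace each route by a shortest route of the same kind with minimum $\bar c$-cost. The result is a point of $Q_I$, which shows that
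$$\mathrm{reg}(c)\ge\big(\mathrm{ex}_1(\bar c)+\mathrm{ex}_2(\bar c)\big)/\mu .$$
Now (W3) follows from Lemma 5.

Lemma 3 gives $\mathrm{rk}(Q)=\Omega(N^2)$ and $\mathrm{coef}(Q)=2^{\Omega(N)}$. It remains to choose $N$ proportional to $m$. $\square$

**Corollary 11.** *Consider the instances with three terminals, empty $G_0$, unit capacities and at most $m$ supply edges. The maximum Chvátal rank of their cut relaxations is $\Theta(m^2)$.*

*Proof.* In the instance above, turn the edges of $G_0$ into supply edges and give every edge capacity 1. Fixing the new variables at 1 recovers the previous relaxation, so Claim 4 and Lemma 3 give the lower bound. The upper bound is Theorem 2. $\square$

### 4.2 One non-terminal node

In the previous proof the third kind of route did not have to occur in $x^*$, since its arcs were provided by $G_0$. Without $G_0$ we average over all three kinds, and so we choose $k_1=k_2=k_3$.

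**Theorem 12.** *There is a constant $\gamma>0$ with the following property. For every sufficiently large $m$ there is an instance of size at most $m$ in which $G_0$ is empty, $r\equiv1$, and the only non-terminal node is incident with three supply edges, such that for every choice of capacities, including $cap\equiv\infty$,*
$$\mathrm{rk}(Q)\ge\gamma m^{5/3}\qquad\text{and}\qquad\mathrm{coef}(Q)\ge2^{\gamma m}.$$

*Proof.* Apply Lemma 5 with $k_1=k_2=k_3=k$, so that $N=k^3$.

**The instance.** The terminals are $v^-$ and $v^+$ for $v\in W$, and four further nodes $p_1,p_2,q,q'$. The only non-terminal is $h$. The supply edges are $v^-v^+$ for $v\in W$, the edges $u^+v^-$ for $uv\in A$, and the members of
$$F_1=\{p_1s_1^-,\ p_2s_2^+,\ qq'\},\qquad F_2=\{p_2s_2^-,\ p_1s_1^+,\ qq'\},$$
$$F_3=\{hp_1,\ hp_2,\ hs_3^-,\ s_4^+q,\ qq'\}.$$
The size is $O(N)$. The only cut constraints are those of the sets $\{t\}$ and $\{t,h\}$ for $t\in T$.

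**The witness.** For an $i$-route $P$, let
$$y_P=F_i\cup\{u^+v^-:uv\in P\}\cup\{v^-v^+:v\text{ is not on }P\}.$$
Every terminal other than $q$ has degree one in $y_P$, and every terminal is connected to another terminal. So $y_P\in Q$. Put
$$\mu=6000k,\qquad x^*=\frac1\mu\sum_{i=1}^3\sum_{P\in\mathcal P_i}y_P,\qquad z=\sum_{uv\in C}\big(\chi_{v^-v^+}-\chi_{u^+v^-}\big),\qquad K=\frac N{1500\mu}.$$
Here $K=\Theta(k^2)$, and we take $k$ large enough that $K\ge1$.

**Condition (W1).** The vector $z$ has degree zero at every node and vanishes on the edges at $h$. Adding it therefore changes the left side of no cut constraint. We have $x(1/\mu)\ge0$ because each arc of $C$ lies on a listed route. We have $x(1/\mu)\le1$ because each edge has an end of degree one.

**Condition (W2).** Suppose that $x(\varepsilon)$ is a convex combination of integer points of $Q$, and let $y$ be one of them with positive weight. The degree constraints of the terminals other than $q$ are tight at $x(\varepsilon)$. So these terminals have degree one in $y$, and $y$ is a $0/1$ vector.

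The set $Z=\{v^-,v^+:v\in W\}\cup\{p_1,p_2\}$ has even size, so
$$y(\delta(Z))=y(\delta(h))+y(s_4^+q)$$
is even. Also $y(\delta(h))\ne1$, since otherwise $h$ and its neighbour would form a component with a single terminal. It follows that
$$y(\delta(h))\ge3\,y(s_4^+q).$$
Equality holds at $x(\varepsilon)$, and hence at every point of the combination. So $y$ contains all four edges of $\delta(Z)$ or none of them.

In the first case $y\supseteq F_3$. In the second case $y$ contains a perfect matching of $Z$. There are equally many nodes $v^-$ and $v^+$, and every edge among them joins nodes of opposite signs. Thus $p_1$ and $p_2$ are matched to nodes of opposite signs, and $y\supseteq F_1$ or $y\supseteq F_2$.

Each $y$ therefore contains exactly one $F_i$. The coordinates $p_1s_1^-$, $p_1s_1^+$ and $hp_1$ show that each value of $i$ has total weight $1/3$.

Suppose that $y\supseteq F_i$, and let the $i$-routes go from $s$ to $s'$. Then $y-F_i$ is a perfect matching of the nodes $v^\pm$ other than $s^-$ and $(s')^+$. Consider the arcs $uv$ with $u^+v^-\in y$. One of them leaves $s$ and none enters $s$. At most one enters any node, and if one enters a node other than $s'$, then one also leaves that node. So these arcs contain an $i$-route.

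Consequently
$$\sum_{uv\in A}\mathrm{len}(uv)\,x(u^+v^-)\ge\frac{L_1+L_2+L_3}3$$
holds at $x=x(\varepsilon)$. The left side equals $(L_1+L_2+L_3)/3-\varepsilon$, so $\varepsilon\le0$.

**Condition (W3).** Given $c\in\mathbb Z^E$, put $\bar c(uv)=c(u^+v^-)-c(v^-v^+)$. Then $\bar c(C)=-c\cdot z$. For an $i$-route $P$ starting at $s$ we have
$$c\cdot y_P=\bar c(P)+c(F_i)+\sum_{v\in W-s}c(v^-v^+),$$
so $c\cdot y_P-\bar c(P)$ depends only on $i$. Replacing routes as in the proof of Theorem 9 gives $\mathrm{reg}(c)\ge\sum_i\mathrm{ex}_i(\bar c)/\mu$, and Lemma 5 yields (W3).

By Lemma 3, $\mathrm{rk}(Q)=\Omega(k^2N)=\Omega(N^{5/3})$ and $\mathrm{coef}(Q)=2^{\Omega(N)}$. It remains to choose $k$ proportional to $m^{1/3}$. $\square$

Finally we turn to the **Simplex $b$-Edge-Cover Problem** of [3]. Here $H=(T,\mathcal E)$ has hyperedges of sizes two and three, and we seek a cheapest multiset of hyperedges covering each $t\in T$ at least $b(t)$ times. The costs are nonnegative and obey the **simplex condition**: the three pairs in any triple of $\mathcal E$ also belong to $\mathcal E$, and their total cost is at most twice that of the triple. For $b\equiv1$ the natural relaxation is
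$$Q_H=\Big\{x\in\mathbb R_+^{\mathcal E}:\ \sum_{e\ni t}x(e)\ge1\text{ for all }t\in T\Big\}.$$

**Corollary 13.** *For every sufficiently large $m$ there is an instance of the Simplex $b$-Edge-Cover Problem with $b\equiv1$ and $O(m)$ hyperedges, exactly one of them of size three, in which the optimum of the relaxation is still below the integer optimum after $\Omega(m^{5/3})$ Chvátal closures.*

*Proof.* Take the instance of Theorem 12 with $cap\equiv\infty$. Obtain $H$ by replacing $h$ and its edges with the triple $\{p_1,p_2,s_3^-\}$ and its three pairs. Let $\Phi:\mathbb R^{\mathcal E}\to\mathbb R^E$ be the linear map that replaces each of these four hyperedges by the star joining $h$ to its elements, and keeps the other edges. It maps integer points of $Q_H$ to integer points of $Q$.

Define $\tilde y_P$ by using the triple in place of the three edges at $h$. Let $\tilde x^*$ be the corresponding average, and keep $z$. Conditions (W1) and (W3) follow as before. Condition (W2) follows from $\Phi(\tilde x^*+\varepsilon z)=x(\varepsilon)$. By Lemma 3, some point $\tilde x^*+\varepsilon z$ with $\varepsilon>0$ survives $\Omega(m^{5/3})$ closures.

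Since $x(\varepsilon)\notin Q_I$ and $Q_I$ is closed upwards, there is a vector $c\ge0$ with $c\cdot x(\varepsilon)<\min\{c\cdot y:y\in Q_I\}$. Give each hyperedge $e$ the cost $c\cdot\Phi(\chi_e)$. These costs satisfy the simplex condition with equality, and the surviving point is cheaper than every integer solution. $\square$

## 5 Concluding remarks

Our bounds concern exact descriptions in the edge variables. They do not exclude useful extended formulations or fast approximation of the optimum by cutting planes, and they imply no computational hardness. The instances are explicit except for the word $\omega$. The proof of Lemma 6 shows that a uniformly random word works with probability $1-2^{-\Omega(N)}$.

Corollary 11 determines the order of the worst-case rank for unit capacities and general requirements. For the original Terminal Backup Problem with the bounds $0\le x\le1$, Theorems 2 and 12 place the worst-case rank between $\Omega(m^{5/3})$ and $O(m^2)$. We have not closed this gap.

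**Problem 14.** *Can the cut relaxation of an instance of size $m$ have Chvátal rank $\Omega(m^2)$ when $G_0$ is empty and $r\equiv1$?*
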